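# The Price of Simultaneous Uncertainty Quantification with Few Network Trainings

Claude

*Autonomous unpublished manuscript*

## Abstract

Batching and the cheap bootstrap give a confidence interval for a network's prediction at one input from a handful of trainings. We determine what it costs to cover *all* inputs at once when the errors are Gaussian with unknown correlation. With $R$ retrainings, the best $(1-\alpha)$-level band is, in the worst case, $\alpha^{-1/R}$ times as wide as that of an oracle who knows the error distribution. This formula is always correct up to universal constants, and becomes exact as $R\to\infty$, uniformly in $\alpha$. The upper bound holds in every norm and dimension, and the lower bound holds against adaptive retraining. Thus order $\log(1/\alpha)$ trainings suffice where the percentile bootstrap needs $1/\alpha$. For small budgets we prove an exact inequality: the widest pointwise Student interval, used at every input, is already a valid band. Both constructions apply to over-parameterized networks in the tangent kernel regime.

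## 1 Introduction

Uncertainty quantification for neural networks is limited by the cost of training. Huang, Lam and Zhang [10] showed that this cost can be very small at a single test input. Their procedural-noise-correcting (PNC) predictor removes the effect of random initialization in the neural tangent kernel (NTK) regime. Batching or the cheap bootstrap [12] then gives an asymptotically exact Student interval from as few as four trainings. The guarantee requires the input to be fixed in advance. It does not survive optimizing the fitted function, or searching it for unsafe inputs. Those uses need a band that covers the whole function, and calibrating a band seems to require an infinite-dimensional correlation structure that a few trainings cannot reveal.

Our goal is to find how many trainings a band really needs. We obtain three results, where $R$ is the number of runs of the predictor beyond the first.

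1. **Small budgets need no multiplicity correction.** At level 95% with $R\le4$, the largest pointwise half-width is a valid simultaneous half-width, whatever the correlation (Theorem 3.2). These are the budgets used in [10].
2. **The price of a band is $\alpha^{-1/R}$.** We construct bands whose expected width exceeds the oracle's by essentially this factor, and prove that no adaptive retraining scheme does better (Theorems 3.3 and 4.1).
3. **The price at one input is exactly Student's** (Theorem 4.2). As $\alpha\to0$, covering all inputs therefore takes at most about twice as many runs as covering one, at the same width relative to the respective oracle.

The upper bounds use the rotation invariance of Gaussian replicates. It reduces coverage to a question in convex geometry: how often can a seminorm on $\mathbb R^{R+1}$ be much larger at a point of the sphere than on that point's equator?

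Several lines of work are related. The closest optimality result is by He and Lam [9]. They show that Student intervals are optimal for a scalar target among homogeneous, unbiased intervals built from jointly Gaussian runs. Monte Carlo calibration [5, 16] handles any statistic, but needs $R\ge1/\alpha-1$. Bands for kernel methods [4, 18] are calibrated by bootstrap quantiles, and the $V$-fold jackknife bands of [15] by a limit law that depends on the correlation matrix. Arlot, Blanchard and Roquain [1] give non-asymptotic resampling regions for a Gaussian mean in general norms, with additive remainder terms; see also [19]. The idea of conditioning on a rotation orbit comes from rotation tests [13]. To our knowledge, the dependence of the optimal band width on the training budget has not been determined before.

## 2 Statistical Framework of Simultaneous Uncertainty

Let $\mathcal X\subset\mathbb R^d$ be compact and let $h^*\in C(\mathcal X)$ be the target. Fix a continuous seminorm $\|\cdot\|$ on $C(\mathcal X)$. The main example is $\sup_x|h(x)|$, but weighted suprema, $L^p$ norms and suprema of contrasts are all allowed. A *band* is a set $\{h:\|h-\psi\|\le r\}$. A *run* is one evaluation of the predictor on a dataset. A PNC run takes two network trainings.

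Both schemes of [10] turn $R+1$ runs into a center $\psi$ and deviations $D_1,\dots,D_R$.

**Cheap bootstrap.** The center is the full-data predictor, and $D_j$ is the $j$-th resampled predictor minus $\psi$.

**Batching.** Train $\hat h^0,\dots,\hat h^R$ on disjoint batches of equal size and let $\psi$ be their average. Choose an orthogonal matrix $(O_{jk})_{j,k=0}^R$ with $O_{0k}=(R+1)^{-1/2}$, and set $D_j=(R+1)^{-1/2}\sum_kO_{jk}\hat h^k$ for $j\ge1$.

Throughout, $0<\alpha\le1/2$, $L=\log(1/\alpha)$, $Z$ is standard normal, and $\bar\Psi(y)=\mathbb P(|Z|>y)$. Define $z$ and $t$ by $\bar\Psi(z)=\mathbb P(|t_R|>t)=\alpha$, where $t_R$ is a Student variable with $R$ degrees of freedom. In both schemes the pointwise interval of [10] is
$$\psi(x)\pm tS(x),\qquad S(x)^2=\frac1R\sum_{j=1}^RD_j(x)^2.$$

**Gaussian model.** Write $D_0=\psi-h^*$. In large samples, $D_0,\dots,D_R$ behave like independent copies $G_0,\dots,G_R$ of a centered Gaussian element $G$ with unknown covariance. We work in this model and return to networks in Section 3.4. The *oracle radius* $Q$ is the $(1-\alpha)$-quantile of $\|G\|$. We exclude the trivial case $\|G\|=0$ a.s. The letters $c,C$ denote positive universal constants that may change from line to line.

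## 3 Quantifying Uncertainty at All Inputs

### 3.1 Challenges from the Unknown Correlation

On $M$ inputs, a Bonferroni correction makes the Student critical value grow like $M^{1/R}$, and Hotelling's region needs $R\ge M$. The usual bootstrap avoids dependence on $M$ by recording the norm of each replicate. But no method based on those norms is both cheap and efficient.

**Proposition 3.1 (Norms alone are not enough).** *Suppose a radius depends on the replicates only through $\|G_1\|_\infty,\dots,\|G_R\|_\infty$. If it has coverage at least $1-\alpha$ and mean at most $FQ$ for every Gaussian vector, then*
$$\bar\Psi\big(2F\sqrt{2\log 2R}\big)\le4\alpha.$$

For fixed $F$, this forces $R\ge\alpha^{-(1-o(1))/(4F^2)}$ as $\alpha\to0$. We will instead use the norms of linear combinations of the replicates, which cost no further training.

### 3.2 The Widest Student Interval

Define
$$r_{\rm St}=\frac{t}{\sqrt R}\max_{|u|=1}\Big\|\sum_{j=1}^Ru_jD_j\Big\|.$$
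For the supremum norm, $r_{\rm St}=\sup_x tS(x)$ is the largest pointwise half-width.

**Theorem 3.2 (Student's critical value is valid in every norm).** *In the Gaussian model, if $t^2/R\ge(1+\sqrt5)/2$, then*
$$\mathbb P(\|G_0\|\le r_{\rm St})\ge1-\alpha.$$
*Equality holds when the covariance has rank one.*

The condition holds for $R\le3$ at level 90%, $R\le4$ at 95%, and $R\le7$ at 99%. Some condition is necessary, since the coverage can be arbitrarily close to zero when $t^2<R$ (Appendix B).

### 3.3 A Rotation Band for Every Budget

For an integrable random variable $W$, the mean of its upper $\alpha$-tail is [17]
$$\operatorname{CVaR}_\alpha(W)=\min_q\big\{q+\alpha^{-1}\mathbb E(W-q)_+\big\}.\tag{1}$$
In particular, it is at least $\mathbb E[W\mid E]$ for every event $E$ of probability at least $\alpha$.

> **Algorithm 1: Rotation Band**
>
> **Input:** The center $\psi$, deviations $D_1,\dots,D_R$, and level $\alpha$.
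>
> **Procedure:**
> **1.** Let $\xi=(\xi_0,\dots,\xi_R)$ be uniform on the unit sphere $\mathbb S^R$. Holding the deviations fixed, compute $a=\operatorname{CVaR}_\alpha\big(\|\sum_{j=1}^R\xi_jD_j\|\big)$.
> **2.** Set $r_{\rm rot}=c_{R,\alpha}\,a$, where $c_{R,\alpha}=(1+1/R)(e/\alpha)^{1/R}$.
>
> **Output:** The band with center $\psi$ and radius $r_{\rm rot}$.

**Theorem 3.3 (Coverage and width of the rotation band).** *In the Gaussian model, for every $R\ge1$, every covariance and every seminorm,*
$$\mathbb P(\|G_0\|\le r_{\rm rot})\ge1-\alpha,\qquad \mathbb E\,r_{\rm rot}\le c_{R,\alpha}(1+z^{-2})\,Q.$$

For example, at $\alpha=10^{-6}$, forty retrainings give an expected radius below $1.55\,Q$. The percentile bootstrap needs about a million. Step 1 is a numerical integral over the sphere. Its cost grows as $\alpha$ decreases, but it uses only stored predictions.

### 3.4 Constructing Confidence Bands from PNC Predictors

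Since both inequalities are uniform over Gaussian laws, a weak form of Gaussian approximation is enough.

**Assumption 3.4.** For each sample size $n$, the variables $D_0,\dots,D_R$ can be coupled with i.i.d. centered Gaussian elements $G_0,\dots,G_R$, with oracle radius $Q_n>0$, so that $\|D_j-G_j\|=o_P(Q_n)$ for every $j$.

The Gaussian law may change with $n$. No lower bound on the pointwise variances is required.

In the linearized regime, [10] shows that the PNC predictor equals $\bar s+g_{\pi_n,\lambda_n}$. Here $\bar s$ is the mean initial network, $\pi_n$ is the empirical distribution of an i.i.d. sample from $\pi$, $\mathcal H$ is the reproducing kernel Hilbert space of the NTK $K$, and
$$g_{P,\lambda}=\operatorname*{arg\,min}_{g\in\mathcal H}\ \mathbb E_P\big(Y-\bar s(X)-g(X)\big)^2+\lambda\|g\|_{\mathcal H}^2.$$
Their target is $h^*=\bar s+g_{\pi,\lambda_0}$.

**Proposition 3.5 (Gaussian approximation of PNC predictors).** *Suppose $K$ and $\bar s$ are continuous, $\mathbb EY^2<\infty$, and $\lambda_n=\lambda_0+o(n^{-1/2})$ with $\lambda_0>0$. For both schemes, $\sqrt n(D_0,\dots,D_R)$ converges weakly in $C(\mathcal X)^{R+1}$ to i.i.d. centered Gaussian elements. Assumption 3.4 holds unless the limit has seminorm zero.*

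Only continuity of $K$ is needed, so ReLU networks of any depth are included.

**Theorem 3.6 (Asymptotic simultaneous coverage).** *Fix $R$ and $\alpha$. Under Assumption 3.4,*
$$\liminf_{n\to\infty}\mathbb P(\|\psi-h^*\|\le r_{\rm rot})\ge1-\alpha.$$
*The same holds for $r_{\rm St}$ if $t^2/R>(1+\sqrt5)/2$.*

## 4 The Exact Price of a Training Budget

We now compare with all ways of spending $R+1$ runs. With fixed training inputs and initialization, a linearized network trained on square loss is affine in its labels. We therefore consider the following model.

The user observes labels $y\sim\mathcal N(\mu,I_n)$ with $\mu$ unknown. A run on any label vector $y'$ returns the predictions $b+Ay'\in\mathbb R^M$ at $M$ test inputs, where $b$ and $A\ne0$ are unknown. The target is $b+A\mu$. The oracle radius $Q(A)$ is the $(1-\alpha)$-quantile of $\|A(y-\mu)\|_\infty$.

A *procedure* makes $R+1$ runs. Each may depend on $y$, on a random seed, and on all earlier outputs. It then reports a sup-norm ball with arbitrary center and radius $r$. It is *valid* if the ball covers the target with probability at least $1-\alpha$ in every instance. Define the price
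$$\Pi(R,\alpha)=\inf_{\text{valid procedures}}\ \sup_{n,M,A,b,\mu}\ \frac{\mathbb E\,r}{Q(A)}.$$
Running on $y$ and on $y+\varepsilon_j$, for independent $\varepsilon_j\sim\mathcal N(0,I_n)$, reproduces the Gaussian model exactly.

**Theorem 4.1 (Price of a simultaneous band).** *For all $R\ge1$ and $0<\alpha\le1/2$,*
$$\max\Big\{c,\ 1-C\sqrt{\tfrac{\log(eR)}R}\Big\}\ \le\ \frac{\Pi(R,\alpha)}{\alpha^{-1/R}}\ \le\ 1+\frac C{\sqrt R}.$$
*The upper bound holds in the Gaussian model for every seminorm. Consequently, for fixed $F>1$, the least $R$ with $\Pi(R,\alpha)\le F$ is*
$$(1+o(1))\,\frac{\log(1/\alpha)}{\log F}\qquad(\alpha\to0).$$

The lower bound hides one input of large variance among many inputs of unit variance. Its replicates are occasionally small enough to pass unnoticed, and every valid band must allow for this.

Let $\Pi_1(R,\alpha)$ be the price when $M=1$.

**Theorem 4.2 (Price of a pointwise interval).** *The Student interval is minimax among all adaptive procedures:*
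$$\Pi_1(R,\alpha)=\frac tz\cdot\frac{\mathbb E\chi_R}{\sqrt R}.$$

To compare the two prices, let $R\to\infty$ with $2L/R\to\gamma\in(0,\infty)$. Then $t^2\sim R(e^\gamma-1)$ and $z^2\sim\gamma R$, so
$$\Pi^2\to e^\gamma,\qquad \Pi_1^2\to\frac{e^\gamma-1}{\gamma}\ge e^{\gamma/2}.$$
Doubling $R$ halves $\gamma$, and so pays for passing from one input to arbitrarily many.

## 5 Concluding Remarks

Simultaneous coverage needs a number of trainings that is logarithmic in $1/\alpha$ and independent of the number of inputs. We have identified the constant in this law, and shown that at the smallest budgets the Student critical value needs no correction.

The results have limits. Coverage is in general at least nominal rather than exact. For PNC predictors we keep the target $h^*$ of [10], so regularization bias and finite-width error are not addressed. The lower bounds concern retraining on the original inputs, and do not cover methods that inspect the network's gradients or train on test inputs. Finally, we do not know whether Theorem 3.2 holds for $1\le t^2/R<(1+\sqrt5)/2$.

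## Appendix A: Gaussian and Spherical Inequalities

Let $\sigma$ be the uniform probability measure on $\mathbb S^R$. For $\theta\in\mathbb S^R$, let $\sigma_\theta$ be the uniform probability measure on the equator $\mathbb S^R\cap\theta^\perp$, and let $P_\theta=I-\theta\theta^\top$. We use four established results.

**Isodiametric inequality** (Schmidt; see [3]). A measurable subset of $\mathbb S^R$ with angular diameter at most $2\beta<\pi/2$ has measure at most that of a cap of angular radius $\beta$.

**S-inequality** [14]. The law of $\|G\|$ is continuous [2], so $\mathbb P(\|G\|>Q)=\bar\Psi(z)$. The S-inequality then gives $\mathbb P(\|G\|>sQ)\le\bar\Psi(sz)$ for $s\ge1$, with the reverse inequality for $s\le1$. Since $\bar\Psi(z+v)\le\alpha e^{-zv}$ for $v\ge0$, we obtain, for $h\ge0$,
$$\mathbb P\big(\|G\|>(1+h)Q\big)\le\alpha e^{-z^2h},\qquad \mathbb E(\|G\|-Q)_+\le\alpha Q/z^2.\tag{2}$$
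Note also that $z^2\ge cL$.

**Sampling by equators** [11]. For measurable $U\subset\mathbb S^R$ with $\sigma(U)>0$, and $0<\delta<1$,
$$\sigma\Big\{\theta:\Big|\frac{\sigma_\theta(U)}{\sigma(U)}-1\Big|\ge\delta\Big\}\le C\exp\Big(-\frac{cR\delta}{\log(2/\sigma(U))}\Big).\tag{3}$$

**Hypercontractivity** [2]. Consider a set of Gaussian measure $p$, and let $W_k$ be the squared $L^2$ norm of the degree-$k$ Hermite component of its indicator. Two $\rho$-correlated copies of $G$ both lie in the set with probability $\sum_kW_k\rho^k$. For $0\le\rho\le1$, this is at most $p^{2/(1+\rho)}$.

## Appendix B: Additional Remarks

1. **Regarding the condition in Theorem 3.2.** Take $M$ independent standard normal coordinates with $R$ fixed. As $M\to\infty$, both $\|G_0\|_\infty$ and $\sqrt R\max_xS(x)$ equal $(1+o_P(1))\sqrt{2\log M}$. The coverage of $r_{\rm St}$ therefore tends to zero if $t^2<R$.

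2. **Regarding the width in Theorem 3.2.** Let $s_*$ be the largest pointwise standard deviation, so that $zs_*\le Q$ for the supremum norm. The Chevet–Gordon inequality [7] gives $\sqrt R\,\mathbb E\sup_xS(x)\le\mathbb E\|G\|+\sqrt R\,s_*$. Together with (2), this gives
$$\mathbb E\,r_{\rm St}/Q\le t/z+(t/\sqrt R)(1+\alpha/z^2).$$
At level 95% with $R=4$, this is below $2.9$.

3. **Regarding the model of Section 4.** Every pair $(A,b)$ arises from a linearized model with ridge parameter $\lambda$. Give the training inputs the standard basis vectors as features, and give test input $x$ the feature vector $(1+n\lambda)A_x$, where $A_x$ is row $x$ of $A$. Let the initial function be zero on the training inputs and $b$ on the test inputs. The Gram matrix is diagonal, so resampling or reweighting the training points is equivalent to rescaling their labels. The lower bounds therefore cover those operations too.

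## Appendix C: Proofs

For a seminorm $N$ on $\mathbb R^{R+1}$ and $\xi\sim\sigma$, define
$$m_N(\theta)=\max_{u\perp\theta,\ |u|=1}N(u),\qquad a_N(\theta)=\operatorname{CVaR}_\alpha\big(N(P_\theta\xi)\big).$$
In the Gaussian model, take $N(u)=\|\sum_{j=0}^Ru_jG_j\|$. Then
$$N(e_0)=\|G_0\|,\qquad r_{\rm St}=(t/\sqrt R)\,m_N(e_0),\qquad r_{\rm rot}=c_{R,\alpha}\,a_N(e_0).$$
For every orthogonal $O$, the random seminorm $N\circ O$ has the same law as $N$. Suppose a radius satisfies $r_{N\circ O}(e_0)=r_N(Oe_0)$, as multiples of $m_N$ and $a_N$ do. Averaging over $O$ gives
$$\mathbb P\big(\|G_0\|>r_N(e_0)\big)=\mathbb E\,\sigma\{\theta:N(\theta)>r_N(\theta)\}.\tag{4}$$
It thus suffices to bound the spherical measure for each fixed seminorm.

**Lemma C.1.** *If $\tau>0$ and $\tau^4\ge1+\tau^2$, then $\sigma\{N>\tau m_N\}\le\mathbb P(|t_R|>\tau\sqrt R)$.*

*Proof.* Let $E=\{N>\tau m_N\}$, a symmetric set, and let $\beta=\arctan(1/\tau)<\pi/4$.

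Suppose $\theta,\theta'\in E$ make an angle $\varphi\in(0,\pi/2]$. In their plane, write $\theta=(1,0)$ and $\theta'=(\cos\varphi,\sin\varphi)$. Set $u=(0,1)$ and $u'=(-\sin\varphi,\cos\varphi)$. Then $u\perp\theta$, $u'\perp\theta'$, and
$$\theta\sin\varphi=u\cos\varphi-u',\qquad\theta'\sin\varphi=u-u'\cos\varphi.$$
Apply $N$ to both identities and add:
$$\sin\varphi\,[N(\theta)+N(\theta')]\le(1+\cos\varphi)[N(u)+N(u')]<\frac{1+\cos\varphi}\tau[N(\theta)+N(\theta')].$$
Hence $\tan(\varphi/2)<1/\tau$, that is, $\varphi<2\beta$. By symmetry of $E$, every angle between two of its points is either below $2\beta$ or above $\pi-2\beta$.

Let $\theta^*$ maximize $N$ on the sphere. A subgradient $v$ of $N$ at $\theta^*$ satisfies $|v|\le N(\theta^*)=\langle v,\theta^*\rangle$. So $v=N(\theta^*)\theta^*$, and $N(u)\ge N(\theta^*)|\langle u,\theta^*\rangle|$ for all $u$.

Let $E^+=\{\theta\in E:\langle\theta,\theta^*\rangle\ge0\}$. If $\theta\in E^+$ makes an angle $\omega$ with $\theta^*$, taking $u$ along $P_\theta\theta^*$ gives $m_N(\theta)\ge N(\theta)\sin\omega$. Thus
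$$\sin\omega<\frac1\tau\le\frac\tau{\sqrt{1+\tau^2}}=\cos\beta,$$
and $\omega<\pi/2-\beta$. Any two points of $E^+$ therefore make an angle below $\pi-2\beta$, and hence below $2\beta$. By the isodiametric inequality,
$$\sigma(E)=2\sigma(E^+)\le\mathbb P(|\xi_0|>\cos\beta)=\mathbb P(|t_R|>\tau\sqrt R).\qquad\blacksquare$$

Write $\|\cdot\|_*$ for the nuclear norm of a matrix.

**Lemma C.2.** *For every nonzero $(R+1)\times(R+1)$ matrix $B$ and every $y>0$,*
$$\mathbb P\big(\|P_\xi B\|_*\le y\|B\|_*\big)\le e\,y^R.$$

*Proof.* By the singular value decomposition and rotation invariance, assume $B=\operatorname{diag}(b_0,\dots,b_R)$ with $b_0\ge\dots\ge b_R\ge0$ and $\sum_jb_j=1$.

For unit vectors $w,\theta$, put $J=\langle w,\theta\rangle I-w\theta^\top$. Then $P_\theta J=J$ and
$$JJ^\top=\langle w,\theta\rangle^2P_\theta+(P_\theta w)(P_\theta w)^\top\preceq I.$$
By duality between the nuclear and operator norms,
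$$\|P_\theta B\|_*\ge\operatorname{tr}(J^\top P_\theta B)=\operatorname{tr}(J^\top B)=\langle w,(I-B)\theta\rangle.$$
Maximizing over $w$ gives $\|P_\theta B\|_*\ge|(I-B)\theta|$.

Let $H=\operatorname{diag}(1-b_1,\dots,1-b_R)$. If $b_0=1$, then $H=I$. Otherwise,
$$-\log\det H\le\sum_{j\ge1}\frac{b_j}{1-b_j}\le\sum_{j\ge1}\frac{b_j}{1-b_0}=1.$$

Write $(\xi_1,\dots,\xi_R)=\varrho u$, where $u$ is uniform on $\mathbb S^{R-1}$ and independent of $\varrho$. The density of $\varrho$ is proportional to $v^{R-1}(1-v^2)^{-1/2}$ on $(0,1)$. The second factor is increasing, so $\mathbb P(\varrho\le v)\le v^R$. Computing the volume of an ellipsoid in polar coordinates gives $\mathbb E|Hu|^{-R}=1/\det H$. Therefore
$$\mathbb P(\|P_\xi B\|_*\le y)\le\mathbb P(\varrho|Hu|\le y)\le y^R\,\mathbb E|Hu|^{-R}\le e\,y^R.\qquad\blacksquare$$

**Lemma C.3.** *For every $k>0$,*
$$\sigma\{N>k\,a_N\}\le\max\Big\{\alpha,\ e\Big(\frac{1+1/R}{k}\Big)^R\Big\}.$$

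*Proof.* Let $E=\{N>k\,a_N\}$ and suppose $p=\sigma(E)\ge\alpha$. The gradient $v(\theta)=\nabla N(\theta)$ exists almost everywhere. It satisfies $\langle v(\theta),u\rangle\le N(u)$ for all $u$, with equality at $u=\theta$. Define
$$B=\mathbb E[v(\xi)\xi^\top\mid\xi\in E],$$
so that $\operatorname{tr}B=\mathbb E[N(\xi)\mid\xi\in E]>0$.

Fix $\theta$ and an orthogonal matrix $O$. Since $O\xi$ is uniform and $p\ge\alpha$,
$$a_N(\theta)\ge\mathbb E[N(P_\theta O\xi)\mid\xi\in E]\ge\mathbb E[\langle v(\xi),P_\theta O\xi\rangle\mid\xi\in E]=\operatorname{tr}(B^\top P_\theta O).$$
Maximizing over $O$ yields $a_N(\theta)\ge\|P_\theta B\|_*$. Now average the inequality defining $E$ over $E$, and apply Lemma C.2:
$$1\ge\frac{\operatorname{tr}B}{\|B\|_*}>k\,\mathbb E\Big[\frac{\|P_\xi B\|_*}{\|B\|_*}\Bigm|\xi\in E\Big]\ge k\int_0^\infty\Big(1-\frac{ey^R}p\Big)_+dy=\frac{kR}{R+1}\Big(\frac pe\Big)^{1/R}.$$
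Solving for $p$ proves the claim. $\blacksquare$

**Proof of Proposition 3.1.** Let $G$ have $M$ independent coordinates of variance $1/(2\log M)$, and one further coordinate equal to zero. As $M\to\infty$, we have $\|G\|_\infty\to1$ in probability and $Q\to1$. By Markov's inequality, $r\le2FQ$ with probability at least $1/2$.

Replace the zero coordinate of each $G_j$ by an independent $sZ_j$, where $1/s=\sqrt{2\log2R}$. Since $\bar\Psi(1/s)<1/(2R)$, there is $\eta>0$ such that $\max_{1\le j\le R}s|Z_j|\le1-\eta$ with probability at least $1/2$. On this independent event the $R$ norms, and hence the radius, are unchanged except with probability $o(1)$. Coverage for the new law requires $\alpha\ge\frac14\bar\Psi(2F/s)$. $\blacksquare$

**Proof of Theorem 3.2.** Apply (4) and Lemma C.1 with $\tau=t/\sqrt R$. If $G=Zv$ for a fixed function $v$, the coverage event is $|Z_0|\le t(R^{-1}\sum_{j\ge1}Z_j^2)^{1/2}$, which has probability $1-\alpha$. $\blacksquare$

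**Proof of Theorem 3.3.** Coverage follows from (4) and Lemma C.3 with $k=c_{R,\alpha}$. Given $\xi$, the sum $\sum_{j\ge1}\xi_jG_j$ has the law of $\varrho G$ with $\varrho\le1$. Taking $q=Q$ in (1) and using (2),
$$\mathbb E\,a\le Q+\alpha^{-1}\mathbb E(\|G\|-Q)_+\le(1+z^{-2})Q.\qquad\blacksquare$$

**Proof of Proposition 3.5.** The argument is the standard linearization; [8] treats general losses with smooth kernels. Write $k_x=K(x,\cdot)$, $g=g_{\pi,\lambda_0}$ and $\Sigma_P=\mathbb E_P[k_X\otimes k_X]$. Set
$$\zeta=(Y-\bar s(X)-g(X))k_X-\lambda_0g.$$
The normal equations give $\mathbb E_\pi\zeta=0$ and, for every empirical distribution $P$,
$$g_{P,\lambda}-g=(\Sigma_P+\lambda)^{-1}\big(\mathbb E_P\zeta+(\lambda_0-\lambda)g\big).$$
The space $\mathcal H$ is separable, $k_X$ is bounded, and $\mathbb E\|\zeta\|_{\mathcal H}^2<\infty$. For the full sample, a batch or a resample, $\mathbb E\|\Sigma_P-\Sigma_\pi\|_{\rm HS}^2=O(1/n)$. Hence, with $\lambda=\lambda_0+o(n^{-1/2})$,
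$$g_{P,\lambda}-g=(\Sigma_\pi+\lambda_0)^{-1}\mathbb E_P\zeta+o_P(n^{-1/2}).$$

For batching, apply the Hilbert space central limit theorem to each batch. The matrix $O$ preserves the i.i.d. Gaussian limit.

For the bootstrap, the terms $\sqrt n(\mathbb E_{\pi_n^{*j}}\zeta-\mathbb E_{\pi_n}\zeta)$ are independent given the data. By the bootstrap central limit theorem [6], their conditional laws converge in probability to the limit law of $\sqrt n\,\mathbb E_{\pi_n}\zeta$. This gives joint convergence to $R+1$ independent copies.

Finally, $\mathcal H$ embeds continuously in $C(\mathcal X)$, and Skorokhod's representation supplies the coupling. $\blacksquare$

**Proof of Theorem 3.6.** Either radius is a seminorm $r(\cdot)$ of $(D_1,\dots,D_R)$. Up to constants depending on $R$ and $\alpha$, it lies between $\|D_1\|$ and $\sum_{j\ge1}\|D_j\|$. For the lower bound on $r_{\rm rot}$, use $a\ge\mathbb E_\xi\|\sum_{j\ge1}\xi_jD_j\|\ge\mathbb E|\xi_1|\,\|D_1\|$.

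The S-inequality gives $\mathbb P(\|G_1\|\le\eta Q_n)\le\eta z$ for $0<\eta\le1$. So the coupling errors are $o_P(r(G_1,\dots,G_R))$. For each $\eta\in(0,1)$, it follows that
$$\mathbb P\big(\|D_0\|>r(D_1,\dots,D_R)\big)\le\mathbb P\big(\|G_0\|>(1-\eta)\,r(G_1,\dots,G_R)\big)+o(1).$$
Apply (4) with Lemma C.1 or C.3, and let $\eta\to0$. $\blacksquare$

**Proof of the upper bound in Theorem 4.1.** Let $\delta=C_1L/\sqrt R$, where $C_1\ge1$ is a large universal constant. If $\delta>1/8$, then $z^{-2}\le C/\sqrt R$ and Theorem 3.3 suffices.

Suppose $\delta\le1/8$, so that $L\le\sqrt R$. Put $\alpha'=(1-2\delta)\alpha$ and use the radius $r=r_N(e_0)$, where
$$r_N(\theta)=\inf\{q:\sigma_\theta(N>q)\le\alpha'\}.$$
This radius depends only on $G_1,\dots,G_R$.

*Coverage.* Fix $N$. Choose a set $U$ of measure $(1-\delta)\alpha$ and a number $q$ such that $N\ge q$ on $U$ and $N\le q$ off $U$. If $\theta\notin U$ and $\sigma_\theta(U)>\alpha'$, then $N(\theta)\le q\le r_N(\theta)$. Since $\alpha'\le(1-\delta)\sigma(U)$, inequality (3) gives, for $C_1$ large,
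$$\sigma\{\theta:\sigma_\theta(U)\le\alpha'\}\le Ce^{-cC_1\sqrt R}\le e^{-2\sqrt R}\le\alpha\delta.$$
By (4), the miscoverage is at most $\alpha$.

*Width.* For $h>0$, let $Y_h=\sigma_{e_0}\{N>(1+h)Q\}$. By (2), its mean $p_h$ is at most $\alpha e^{-z^2h}$. Let $\rho$ be the inner product of two independent uniform points of $\mathbb S^{R-1}$. Since $\mathbb E\rho=0$, the Hermite expansion of the event $\{\|G\|>(1+h)Q\}$ gives
$$\operatorname{Var}Y_h=\mathbb E\sum_{k\ge2}W_k\rho^k.$$
Put $\bar\rho=\max\{|\rho|,1/(2L)\}\le1$. By hypercontractivity and $p_h\le\alpha$,
$$\sum_{k\ge2}W_k|\rho|^k\le(\rho/\bar\rho)^2\,p_h^{2/(1+\bar\rho)}\le4L^2\rho^2\,p_h\alpha\,e^{1+2L|\rho|}.$$
The variable $\sqrt R\rho$ is sub-Gaussian with a universal constant, and $L\le\sqrt R$. Hence $\operatorname{Var}Y_h\le Cp_h\alpha L^2/R$.

Let $h_0=8\delta/z^2\le C/\sqrt R$. For $h\ge h_0$ we have $1-e^{-z^2h}\ge4\delta$, so $\alpha'-p_h\ge\alpha(1-e^{-z^2h})/2$. Chebyshev's inequality and the bound $e^{-v}/(1-e^{-v})^2\le v^{-2}$ give
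$$\mathbb P\big(r>(1+h)Q\big)\le\mathbb P(Y_h>\alpha')\le\frac{CL^2}{Rz^4h^2}\le\frac C{Rh^2}.$$
Integrating from $\max\{h_0,R^{-1/2}\}$ yields $\mathbb E\,r\le(1+C/\sqrt R)Q$. $\blacksquare$

Both lower bounds rest on the next lemma, which removes adaptivity. For $s\in(0,\infty)^M$, let $\mathbb P_s$ be the law of an $M\times R$ matrix $X$ with independent entries $X_{xj}\sim\mathcal N(0,s_x^2)$. Let $Q(s)$ be the $(1-\alpha)$-quantile of $\max_xs_x|Z_x|$, with independent $Z_x$.

**Lemma C.4.** *Fix $M$. Suppose a valid procedure has $\mathbb E\,r\le FQ(A)$ in all instances with $M$ test inputs. Then there is a randomized rule $r(X)\ge0$ such that, for all $s$ and $x$,*
$$\mathbb E_s\bar\Psi(r/s_x)\le\alpha,\qquad\mathbb E_s\,r\le FQ(s).\tag{5}$$

*Proof.* Let $n\ge R$. Draw independently $A_{xi}\sim\mathcal N(0,s_x^2/n)$, $\mu\sim\mathcal N(0,nI_n)$ and $b\sim\mathcal N(0,v_nI_M)$, with $v_n$ chosen below.

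Given $y,A,b$ and the seed, the reported ball is fixed. Coordinate $x$ of the target is then Gaussian with variance $|A_x|^2n/(n+1)$, which tends to $s_x^2$ in probability. Among intervals of a given length, the one centered at the mean has the largest Gaussian probability. Validity therefore implies $\mathbb E\bar\Psi(r/s_x)\le\alpha+o(1)$.

Also $AA^\top\to\operatorname{diag}(s_x^2)$ in probability, and $Q(A)$ is at most a fixed multiple of $\max_x|A_x|$. So $\mathbb E\,r\le FQ(s)+o(1)$.

The first query $y^{(0)}$ does not depend on $b$. Choose $v_n$ so large that, for all $s\in(0,n]^M$, the first response $b+Ay^{(0)}$ can be replaced by an independent vector $\tilde b\sim\mathcal N(0,v_nI_M)$ at total variation cost at most $1/n$. After this replacement, the later responses are $\tilde b+A(y^{(j)}-y^{(0)})$.

Orthonormalize the differences $y^{(j)}-y^{(0)}$ in order to obtain $u_1,\dots,u_R$. If a difference lies in the earlier span, take any new orthogonal unit vector. Each $u_j$ is determined by $y$, the seed and the earlier responses. By rotation invariance of the rows of $A$, the column $X_{\cdot j}=\sqrt nAu_j$ has independent $\mathcal N(0,s_x^2)$ entries given this past.

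Thus $X\sim\mathbb P_s$ is independent of $(y,\tilde b,\text{seed})$, whose law does not depend on $s$. The radius is a function of these variables, so it defines a randomized rule $r_n(X)$.

In a dominated model, randomized rules with values in the compact space $[0,\infty]$ are weakly sequentially compact. Take a limit of the $r_n$, and pass the two bounds to the limit using the continuous functions $\bar\Psi(r/s_x)$ and $\min(r,T)$. Letting $T\to\infty$ gives (5). $\blacksquare$

The function $\bar\Psi$ is convex on $[0,\infty)$. So (5) with $M=1$ and Jensen's inequality show that $\Pi\ge\Pi_1\ge1$.

**Proof of the lower bound in Theorem 4.1.** Let $F>\Pi(R,\alpha)$, $\kappa=\alpha^{-1/R}$ and $\ell=\log(eR)$. For parameters $s>1$ and $w>0$, set
$$p=\mathbb P(\chi_R^2\le w/s^2),\qquad f(v)=s^{-R}e^{v(1-s^{-2})/2},\qquad M=\lceil16Rf(w)/p\rceil.$$

Let $\mathbb P_0$ be the law of $X$ when all standard deviations equal one. Compare it with the mixture in which one uniformly chosen row has standard deviation $s$. With $V_x=\sum_jX_{xj}^2$, the likelihood ratio is $\Lambda=M^{-1}\sum_xf(V_x)$.

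Under $\mathbb P_0$, the smaller variable $M^{-1}\sum_xf(V_x)\mathbf 1\{V_x\le w\}$ has mean $p$ and variance at most $f(w)p/M$. Hence $\mathbb P_0(\Lambda<p/2)\le1/(4R)$. Averaging the first inequality of (5) over the chosen row gives, for every $y>0$,
$$\alpha\ge\mathbb E_0[\Lambda\bar\Psi(r/s)]\ge\tfrac12\,p\,\bar\Psi(y)\,\mathbb P_0(r\le sy,\ \Lambda\ge p/2).$$
If $p\bar\Psi(y)\ge8R\alpha$, it follows that $\mathbb P_0(r\le sy)\le1/(2R)$. The oracle radius under $\mathbb P_0$ is at most $\sqrt{2\log(M/\alpha)}$. The second inequality of (5) therefore gives
$$p\bar\Psi(y)\ge8R\alpha\quad\Longrightarrow\quad F\ge\Big(1-\frac1{2R}\Big)\frac{sy}{\sqrt{2\log(M/\alpha)}}.\tag{6}$$

Bound the exponential in the $\chi^2_R$ density by its value at $w/s^2$ and apply Stirling's formula. Using $f(w)\ge p$ to absorb the rounding in $M$, we get
$$p\ge\frac c{\sqrt R}\Big(\frac{ew}{Rs^2}\Big)^{R/2}e^{-w/(2s^2)},\qquad2\log M\le w-R-R\log\frac wR+C\ell.\tag{7}$$

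*The sharp bound.* If $L<\sqrt{R\ell}$, then $F\ge1\ge\kappa(1-L/R)$, which suffices. Otherwise choose
$$s=\kappa^2,\qquad w=R\kappa^2,\qquad\Delta=R(1-\kappa^{-2}).$$
Then $R\ge\Delta\ge c\min(R,L)\ge c\sqrt{R\ell}$, and (7) becomes
$$p\ge c\,\alpha\,e^{\Delta/2}/\sqrt R,\qquad2\log(M/\alpha)\le\kappa^2\Delta+C\ell.$$

Take $y^2=\Delta-C_2\ell$. We may assume this is positive, since otherwise the bound $1-C\sqrt{\ell/R}$ is vacuous for $C$ large. As $y\le\sqrt R$, we have $\bar\Psi(y)\ge ce^{-y^2/2}/\sqrt R$. So the premise of (6) holds for a large universal $C_2$, and
$$F\ge\kappa\Big(1-\frac1{2R}\Big)\sqrt{\frac{\Delta-C_2\ell}{\Delta+C\ell}}\ge\kappa\big(1-C\sqrt{\ell/R}\big).$$

*The constant bound.* It remains to show $F\ge c\kappa$ when $R$ is below a universal constant. Take $y=1$ and $s^2=w\kappa^2/C_3$. If $\kappa^2\ge C_3$, then (7) gives $p\ge cC_3^{R/2}\alpha$, so the premise of (6) holds for $C_3$ large. Letting $w\to\infty$ in (6) and (7) gives $F\ge\kappa/(2\sqrt{C_3})$. If $\kappa^2<C_3$, the same conclusion follows from $F\ge1$.

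*The number of runs.* For a fixed price, the constant bound forces $R\to\infty$ as $\alpha\to0$. Then $\log\Pi=L/R+o(1)$, which gives the last assertion of the theorem. $\blacksquare$

**Proof of Theorem 4.2.** The Student interval attains the stated price. Conversely, let $F>\Pi_1$ and take the rule of Lemma C.4 with $M=1$.

Draw $\log s$ uniformly from $[-T,T]$, and put $V=|X|/s\sim\chi_R$ and $U=r/|X|$. Given $V$, the variable $\log|X|$ is uniform on $[-T,T]+\log V$, and the direction of $X$ is independent and uniform. As $T\to\infty$, the pair $(X,V)$ therefore approaches an independent pair in total variation, and so does $(U,V)$.

By (5), $\mathbb E[UV]\le Fz$ and $\mathbb E\bar\Psi(UV)\le\alpha$. The first bound makes $(U,V)$ tight. Both bounds pass to a subsequential limit, in which $U$ and $V$ are independent. For this limit, Jensen's inequality gives
$$\alpha\ge\mathbb E\bar\Psi\big(V\,\mathbb EU\big)=\mathbb P\big(|t_R|>\sqrt R\,\mathbb EU\big).$$
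Thus $\mathbb EU\ge t/\sqrt R$, and $Fz\ge\mathbb EU\cdot\mathbb EV\ge t\,\mathbb E\chi_R/\sqrt R$. $\blacksquare$
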